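# Arbitrage thresholds for quadrature discretizations of multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether refining a quadrature discretization can make a well-posed multistage stochastic program unbounded. For utility maximization with linear Gaussian log-returns, the answer is decided by an explicit index κ, an $\ell^1$-norm of impulse responses along portfolios that are short in a single asset. With Monte Carlo, Halton or scrambled Sobol' points (almost surely for the random ones), all sufficiently fine product trees contain arbitrage if κ > 1. They are arbitrage-free if κ < 1, and then optimal values and first-stage solutions converge under growth conditions on the utility function. Sampling independently at each node has a different threshold, which is never more favorable. Unscrambled Sobol' points can alternate between the two behaviors indefinitely. Adding one point per asset to each quadrature restores convergence for all values of κ.

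**Keywords** Stochastic programming · Discretization · Quadrature · Arbitrage · Time series

**Mathematics Subject Classification** 90C15 · 91G10 · 65C05

## 1 Introduction

Financial applications of stochastic programming usually start from a time series model and replace it by a scenario tree. The tree may contain arbitrage opportunities that the model does not have, and an optimizer will exploit them; see Klaassen [10]. One might expect this defect to disappear as the branching increases. This paper studies when it does.

Let $z_1,\dots,z_K$ be independent innovations with the standard Gaussian distribution $\gamma$ on $\mathbb R^d$. There are assets $0,\dots,p$, with $p\ge1$, and prices are expressed in units of asset 0. The vector of log-returns over period $k$ is

$$\rho_k=b_k+\sum_{j=1}^k\Psi_{kj}z_j\in\mathbb R^{p+1}.\tag{1}$$

The zeroth components of $b_k$ and the zeroth rows of $\Psi_{kj}$ vanish, and $\Psi_{kk}$ has rank $p$. Gaussian VAR, VARMA and equilibrium correction models have this form, also when some of their factors are not traded.

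Put $R_k^i=\exp\rho_k^i$ and $X_k=(R_k^1-1,\dots,R_k^p-1)$. A *strategy* consists of Borel functions $x_k(z_1,\dots,z_k)\in\mathbb R^p$, $k=0,\dots,K-1$. It generates the wealth $W_k=W_{k-1}+x_{k-1}\cdot X_k$ from a given $W_0=w_0>0$. Given a concave utility function $u$ and a liability $\Lambda$, we consider the problem

$$\text{maximize}\quad E\,u\big(W_K-\Lambda(z_1,\dots,z_K)\big)\quad\text{over all strategies}.\tag{UM}$$

The expectation is $-\infty$ unless the negative part is integrable. The optimal value is denoted by $v$. An *optimal first-stage solution* is an $x_0$ that maximizes the supremum of the objective over the later decisions.

The procedure of Pennanen [14] approximates the uniform distribution $U$ on $(0,1)^d$ by a quadrature $U_k^\nu$ at each stage. Applying the inverse Gaussian distribution function $\Phi^{-1}$ to each coordinate gives a discrete measure $\gamma_k^\nu$, and the innovations are given the law $\gamma_1^\nu\times\cdots\times\gamma_K^\nu$. We call the resulting problem $(\mathrm{UM}^\nu)$ and its optimal value $v^\nu$.

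By [13, 14], weak convergence of the quadratures implies convergence of optimal values and first-stage solutions. This requires conditions on the objective, and it requires the discretized problems to have uniformly bounded near-optimal solutions. It is not clear whether refinement works for or against the latter. A finer quadrature gives every node more extreme children, but it also creates more extreme nodes.

Work on arbitrage in scenario trees has concentrated on small trees. Geyer, Hanke and Weissensteiner [6] give necessary conditions on the branching, and in [7] they bound the expected returns compatible with a given covariance matrix and a minimal number of scenarios. Consiglio, Carollo and Zenios [1] impose absence of arbitrage in moment matching. The closest phenomenon we know of was found by Sottinen [19] and studied by Cordero, Klein and Perez-Ostafe [2]. In binary approximations of the fractional Black–Scholes model, the accumulated effect of past innovations eventually outweighs the next one. There the branching is fixed and the time step is refined, whereas here the stages are fixed and the branching is refined. Error bounds in the nested distance, such as those of Pflug and Pichler [15], require a uniformly Lipschitz objective, which (UM) does not have.

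The purpose of this paper is to give a sharp criterion. For the utility functions of Assumption 1 and the quadratures of Assumptions 2 and 3, an explicit number κ separates two behaviors. If κ < 1, the discretizations converge. If κ > 1, they eventually have no optimal solutions, and $v^\nu=+\infty$ when $u$ is unbounded above, although $v$ is finite. For AR(1) returns with coefficient $\phi$ and equal branching at all stages, the procedure thus converges for every horizon if and only if $|\phi|\le1/2$. We also find the arbitrage threshold for independent sampling at each node, and a modification of the procedure that converges for every model (1). To our knowledge, no such threshold for the refinement of scenario trees has been identified before.

The results are asymptotic, with $K$ fixed. They give no rates and do not cover the critical case κ = 1.

Section 2 reduces convergence to a property of the tree, and Sect. 3 introduces κ. Section 4 contains the main results and Sect. 5 applies them. The proof of the reduction is in Sect. 6.

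## 2 Arbitrage-free discretizations

The index $\nu$ runs through an infinite set of integers. The rule $\gamma_k^\nu$ gives equal weights to $N_k$ points, where

$$\ln N_k/\ln\nu\to r_k^2,\qquad r_k\in(0,\infty).$$

*Equal branching* means $r_1=\dots=r_K=1$. We put $L=\sqrt{2\ln\nu}$. The closed Euclidean ball of radius $s$ about the origin is $B(s)$, and a *cell* is a set $m+[0,1)^d$ with $m\in\mathbb Z^d$. Constants $C$ may change from line to line, but do not depend on $\nu$ or on the node considered.

**Assumption 1** *The function $u:\mathbb R\to[-\infty,\infty)$ is concave, upper semicontinuous, and strictly increasing where it is finite. For some $\beta\ge1$, one of the following holds.*

(U1) *$u=-\infty$ on $(-\infty,0)$, $u(w)\ge-C(1+w^{-\beta})$ for $w>0$, and $\Lambda=0$.*

(U2) *$u(w)\ge-C(1+|w|)^\beta$ for all $w$, and $u(w)/w^\alpha\to0$ as $w\to\infty$ for every $\alpha>0$. The function $\Lambda$ is continuous with $|\Lambda(z)|\le Ce^{C|z|}$.*

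Logarithmic and power utilities satisfy (U1). Case (U2) covers, for example, a logarithmic reward for surplus combined with a quadratic penalty for shortfall. In that case all bounded strategies, including short and leveraged ones, have finite expected utility.

**Assumption 2** *There are $c_0>0$ and $\theta\in(0,1/2)$ such that, for every $k$,*

(Q1) *$\gamma_k^\nu\to\gamma$ weakly;*

(Q2) *for every $s<r_k$ and all large $\nu$, $\gamma_k^\nu(Q)\ge c_0\gamma(Q)$ for all cells $Q$ that meet $B(sL)$;*

(Q3) *$\sup_\nu\int e^{\theta|\zeta|^2}\,d\gamma_k^\nu(\zeta)<\infty$.*

Since the weights are $1/N_k$, (Q3) implies

$$\operatorname{supp}\gamma_k^\nu\subset B(CL).\tag{2}$$

A *node* of stage $k-1$ is a history $z=(z_1,\dots,z_{k-1})$ with $z_j\in\operatorname{supp}\gamma_j^\nu$. Its *children* are obtained by appending a point $\zeta\in\operatorname{supp}\gamma_k^\nu$. The tree contains an *arbitrage* if, at some node, there is an $x$ such that $x\cdot X_k$ is nonnegative at all children and positive at one of them.

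Define the *lead* of asset $i$ by

$$\ell_k^i(z,\zeta)=\min_{l\ne i}\big(\rho_k^i(z,\zeta)-\rho_k^l(z,\zeta)\big),$$

and the *margin* of the tree by

$$\mu^\nu=\min_k\ \min_{\text{nodes }z}\ \min_{0\le i\le p}\ \max_{\zeta\in\operatorname{supp}\gamma_k^\nu}\ell_k^i(z,\zeta).$$

The margin is nonnegative when, at every node, each asset is a best performer at some child. This is the sector criterion of max-plus convexity; see Develin and Sturmfels [4].

**Lemma 1**

(a) *If $\mu^\nu>\ln p$, then at every node each $x\neq0$ has $x\cdot X_k<0$ at some child. In particular, there is no arbitrage.*

(b) *If $\mu^\nu<-\ln p$, the tree contains an arbitrage.*

(c) *Under Assumption 1, if the tree contains an arbitrage, then $(\mathrm{UM}^\nu)$ has no optimal solution, and $v^\nu=+\infty$ if $\sup u=+\infty$.*

*Proof* Write $x\cdot X_k=H\cdot R_k$, where $H=(-\sum_ix^i,x)\in\mathbb R^{p+1}$ has zero sum. For (a), let $H^i$ be the most negative component. The positive components add up to at most $p|H^i|$. At a child where $\ell_k^i\ge\mu^\nu$, we get

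$$H\cdot R_k/R_k^i\le-|H^i|+e^{-\mu^\nu}p|H^i|<0.$$

In (b), there are a node and an $i$ such that every child has some $l\neq i$ with $R_k^l>pR_k^i$. Selling asset $i$ and investing the proceeds equally in the others is then an arbitrage.

For (c), note that the strategy $x=0$ has finite value. Adding an arbitrage improves any strategy with finite value, and scaling it up makes the terminal wealth arbitrarily large in some scenario without lowering it in any. ∎

Absence of arbitrage does not control the size of the positions as $\nu\to\infty$. The following result shows that a growing margin is enough for convergence. It assumes nothing about the solutions of the discretized problems.

**Theorem 1** *Under Assumption 1, $v$ is finite. If Assumption 2 also holds and $\mu^\nu\to+\infty$, then $(\mathrm{UM}^\nu)$ has optimal solutions for large $\nu$, and $v^\nu\to v$. The first-stage parts of the optimal solutions remain bounded, and their cluster points are optimal first-stage solutions of (UM).*

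*Proof* See Sect. 6.

## 3 Time series models

Let $e_0,\dots,e_p$ be the unit vectors of $\mathbb R^{p+1}$ and put

$$\mathcal Y_i=\operatorname{conv}\{e_l-e_i\mid l\ne i\},\qquad \mathcal Y=\mathcal Y_0\cup\dots\cup\mathcal Y_p .$$

These are the zero-cost portfolios that are short one unit of money in a single asset. By the rank condition, $\Psi_{kk}^Ty\ne0$ on the compact set $\mathcal Y$. Define

$$\kappa=\max_{1\le k\le K}\ \max_{y\in\mathcal Y}\ \frac{\sum_{j<k}r_j|\Psi_{kj}^Ty|}{r_k|\Psi_{kk}^Ty|}.\tag{3}$$

In a time-homogeneous model, $\Psi_{kj}=\Psi_{k-j}$ is the impulse response at lag $k-j$. With equal branching, (3) then becomes

$$\kappa=\max_{y\in\mathcal Y}\frac{|\Psi_1^Ty|+\dots+|\Psi_{K-1}^Ty|}{|\Psi_0^Ty|}.\tag{4}$$

A criterion based on Sharpe ratios would maximize over all zero-sum vectors $y$. The restriction to $\mathcal Y$ comes from the exponential in $R_k$, and it can matter a great deal.

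*Example 1* Let $K=2$ and $p+1=2n$, with equal branching. Suppose that $|\Psi_{22}^Ty|=|y|$ and $|\Psi_{21}^Ty|=c\,|m\cdot y|$ for zero-sum $y$, where $m$ has $n$ entries $1$ and $n$ entries $-1$. On $\mathcal Y$ we have $|y|\ge1$ and $|m\cdot y|\le2$, so $\kappa\le2c$. The maximum over all zero-sum vectors is $c\sqrt{2n}$.

Two properties of the lead will be used. First, $\ell_k^i=\min_{y\in\mathcal Y_i}(-y\cdot\rho_k)$, so the minimax theorem gives

$$\max_{|\zeta|\le s}\ell_k^i(z,\zeta)=\min_{y\in\mathcal Y_i}\Big\{s|\Psi_{kk}^Ty|-y\cdot b_k-\sum_{j<k}y\cdot\Psi_{kj}z_j\Big\}.\tag{5}$$

Second, the rank condition provides vectors $\eta_{ki}\in\mathbb R^d$ with $\Psi_{kk}\eta_{ki}=e_i$ for $i\ge1$ and $\Psi_{kk}\eta_{k0}=e_0-\mathbf 1$. For a constant $C_0$ that depends only on the model,

$$\ell_k^i(z,t\eta_{ki}+\zeta)\ge t-C_0(1+|z|+|\zeta|)\qquad\text{for all }t,z,\zeta.\tag{6}$$

## 4 Discretization procedures

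The threshold applies to rules that reach no further into the tails than a random sample does.

**Assumption 3** *For every $k$, $\operatorname{supp}\gamma_k^\nu\subset B\big((r_k+o(1))L\big)$.*

For independent Gaussian points, this limit shape is classical; see Goodman [8]. Below, $D^*$ denotes star-discrepancy.

**Lemma 2** *Assumptions 2 and 3 hold for a stage in each of the following cases, almost surely in* (a) *and* (c).

(a) *The points are the first $N_k$ terms of an independent uniformly distributed sequence.*

(b) *$D^*(U_k^\nu,U)\le N_k^{-1+o(1)}$, and all points $\omega$ satisfy $\prod_i\min\{\omega^i,1-\omega^i\}\ge N_k^{-\tau+o(1)}$ with $\tau=1$.*

(c) *The points are the first $N_k$ terms of a random sequence whose terms are each uniformly distributed, and the discrepancy bound in* (b) *holds almost surely.*

*If* (b) *holds with some $\tau>1$, then Assumption 2 still holds.*

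*Proof* There are $O(L^d)$ cells that meet $B(sL)$, and each has $\gamma(Q)\ge\nu^{-s^2+o(1)}$.

In case (a), Chernoff's bound shows that $\gamma_k^\nu(Q)<\gamma(Q)/2$ has probability at most $\exp(-N_k\gamma(Q)/8)$. For $s<r_k$, these probabilities are summable over $Q$ and $\nu$, which gives (Q2). The strong law of large numbers gives (Q1) and (Q3). The numbers $\gamma(|\zeta|^2>(2+\varepsilon)\ln n)$ are summable over $n$ for every $\varepsilon>0$, so the Borel–Cantelli lemma gives Assumption 3. This last step does not use independence.

In case (b), cells correspond to boxes in the unit cube, so $|\gamma_k^\nu(Q)-\gamma(Q)|\le2^dD^*$. This gives (Q2), and $D^*\to0$ gives (Q1). From $\Phi(-t)\le e^{-t^2/2}$ for $t\geq0$, we get $|\zeta|^2\le(2\tau+o(1))\ln N_k$ on the support. For $\tau=1$ this is Assumption 3. Summing over the $O(L^d)$ occupied cells,

$$\int e^{\theta|\zeta|^2}d\gamma_k^\nu\le\sum_Q\gamma(Q)\sup_Qe^{\theta|\zeta|^2}+N_k^{-1+2\theta\tau+o(1)},$$

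which is bounded if $\theta<1/(2\tau)$. Case (c) follows from the proof of (b), with the bound on the support taken from (a). ∎

Case (b) covers the Halton sequence with the origin omitted. Its discrepancy bound is classical [11]. Hartinger, Kainhofer and Ziegler [9] proved that, for every $\varepsilon>0$, the product in (b) is at least $c_\varepsilon n^{-1-\varepsilon}$ at its $n$th point. Case (c) covers Sobol' sequences with the scrambling of Owen [12]. Unscrambled Sobol' points without the origin satisfy the bounds in (b) with $\tau=d$.

The following is the main result.

**Theorem 2** *Under Assumptions 1–3,*

$$\frac{\mu^\nu}{L}\to\min_k\min_{y\in\mathcal Y}\Big\{r_k|\Psi_{kk}^Ty|-\sum_{j<k}r_j|\Psi_{kj}^Ty|\Big\}.\tag{7}$$

(a) *If $\kappa<1$, the trees are arbitrage-free for all large $\nu$, and all conclusions of Theorem 1 hold.*

(b) *If $\kappa>1$, the trees contain an arbitrage for all large $\nu$. The problems $(\mathrm{UM}^\nu)$ then have no optimal solutions, and $v^\nu=+\infty$ if $u$ is unbounded above.*

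*Proof* By (Q2) and Assumption 3, the Hausdorff distance between $\operatorname{supp}\gamma_j^\nu$ and $B(r_jL)$ is $o(L)$. The leads are Lipschitz functions, so replacing the supports by these balls changes $\mu^\nu$ by $o(L)$. Apply (5) with $s=r_kL$ and minimize over $z_j\in B(r_jL)$. Since $y\cdot b_k$ is bounded, this gives (7). The limit has the sign of $1-\kappa$, so Lemma 1 and Theorem 1 give (a) and (b). ∎

In case (b), the basket in the proof of Lemma 1 outperforms the shorted asset by a factor of at least $e^{-\mu^\nu}/p$, which tends to infinity. Fixed proportional transaction costs would therefore not remove the arbitrage.

Under (U1), the original problem implicitly forbids short positions, and the proof of Theorem 1 shows that imposing this constraint on the tree restores convergence. Under (U2) there is no such implicit constraint. The following procedure works in both cases.

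**Augmented discretization procedure**

1. Start from rules that satisfy Assumption 2.
2. For $k=1,\dots,K$ in turn, let $s_j$, $j<k$, be constants such that the already augmented rules are supported in $B(s_jL)$, and put $\lambda_k=1+C_0\sum_{j<k}s_j$.
3. Add the points $\lambda_kL\eta_{k0},\dots,\lambda_kL\eta_{kp}$ to the $k$th rule, and give all its points equal weights.

The constants $s_j$ exist by (2). The star-discrepancy of each rule changes by at most $(p+1)/N_k$.

**Theorem 3** *Under Assumption 1, the augmented trees are arbitrage-free for all large $\nu$ and satisfy all conclusions of Theorem 1, whatever the value of $\kappa$.*

*Proof* The augmented rules satisfy (Q1), and (Q2) with a smaller $c_0$. The new points have norm $O(L)$ and weight at most $1/N_k$, so (Q3) holds with a smaller $\theta$. At every node, (6) gives $\ell_k^i(z,\lambda_kL\eta_{ki})\ge L-C_0$. Thus $\mu^\nu\to\infty$, and Lemma 1 and Theorem 1 apply. ∎

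In a product tree, all nodes of a stage share the same points. The alternative is to draw $N_k$ fresh independent points at every node of stage $k-1$, as in [15, 18]. This produces more extreme histories. Put

$$T_k=\Big\{t\in\mathbb R_+^k\ \Big|\ \sum_{j\le i}t_j^2\le\sum_{j\le i}r_j^2\ \text{ for } i=1,\dots,k\Big\},$$

$$\kappa^{\rm ind}=\max_k\ \max_{y\in\mathcal Y}\ \max_{t\in T_{k-1}}\frac{\sum_{j<k}t_j|\Psi_{kj}^Ty|}{r_k|\Psi_{kk}^Ty|}.$$

The constraints on partial sums are those of Derrida's generalized random energy model [3]. Since $(r_1,\dots,r_{k-1})\in T_{k-1}$, we have $\kappa^{\rm ind}\ge\kappa$.

**Theorem 4** *Under independent sampling at each node, the probability that the tree contains an arbitrage tends to 0 if $\kappa^{\rm ind}<1$ and to 1 if $\kappa^{\rm ind}>1$.*

*Proof* The definition of the margin and Lemma 1 apply equally when the children depend on the node.

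Let $\kappa^{\rm ind}<1$ and $\varepsilon\in(0,1)$. Stage $i$ has $\nu^{r_1^2+\dots+r_i^2+o(1)}$ nodes, and each is a standard Gaussian vector. By a union bound, with probability tending to one all nodes satisfy $(|z_1|,\dots,|z_i|)\in(1+\varepsilon)LT_i$.

The children of a given node miss a given cell that meets $B((1-\varepsilon)r_kL)$ with probability at most $\exp(-\nu^{c})$, for some $c>0$. There are polynomially many nodes and cells, so with probability tending to one no such cell is missed. On these two events, (5) gives

$$\mu^\nu\ge L\min_{k,\,y,\,t}\Big\{(1-\varepsilon)r_k|\Psi_{kk}^Ty|-(1+\varepsilon)\sum_{j<k}t_j|\Psi_{kj}^Ty|\Big\}-C.$$

For small $\varepsilon$, the right side tends to infinity.

Now let $\kappa^{\rm ind}>1$. Choose $k$, $y\in\mathcal Y$, $t\in T_{k-1}$ and $\varepsilon>0$ with

$$\sum_{j<k}t_j|\Psi_{kj}^Ty|>(1+\varepsilon)r_k|\Psi_{kk}^Ty|.$$

After shrinking $t$ slightly, we may assume that all the constraints on its partial sums are strict. Let $Q_j$ be the cell containing a maximizer of $y\cdot\Psi_{kj}z_j$ over $B(t_jL)$. Then $\prod_{j\le i}N_j\gamma(Q_j)\to\infty$ for every $i<k$.

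Let $Z_i$ count the nodes in $Q_1\times\dots\times Q_i$, with $Z_0=1$. Given the earlier stages, $Z_i$ is binomial with parameters $Z_{i-1}N_i$ and $\gamma(Q_i)$. By Chebyshev's inequality and induction, $Z_i\ge2^{-i}\prod_{j\le i}N_j\gamma(Q_j)$ with probability tending to one.

Choose the first such node of stage $k-1$. Its children are independent of this choice, so they all lie in $B((1+\varepsilon)r_kL)$ with probability tending to one. Then $y\cdot\rho_k\ge cL$ at all of them, for some $c>0$, and hence $\mu^\nu\le-cL$. ∎

## 5 Applications

### 5.1 Autoregressive and equilibrium correction models

Let $p=d=1$ and $\rho_k^1=b+\phi\rho_{k-1}^1+\sigma z_k$, with $0<|\phi|<1$ and $\sigma>0$. With equal branching,

$$\kappa=|\phi|+|\phi|^2+\dots+|\phi|^{K-1}.$$

Thus $\kappa<1$ for every $K$ if $|\phi|\le1/2$, and $\kappa>1$ for all large $K$ otherwise. Taking $t=(0,\dots,0,\sqrt{K-1})$ shows that $\kappa^{\rm ind}\ge|\phi|\sqrt{K-1}$. Independent sampling therefore produces arbitrage for every $\phi\ne0$ once $K>1+\phi^{-2}$.

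When $|\phi|>1/2$, unequal branching helps only at great cost. The condition $\kappa\le1$ says that $r_k\ge S_k:=\sum_{j<k}|\phi|^{k-j}r_j$ for all $k$. It implies $S_{k+1}=|\phi|(S_k+r_k)\ge2|\phi|S_k$, and $S_2=|\phi|r_1$. Under Assumptions 2 and 3, trees that remain arbitrage-free must therefore have

$$N_K\ge N_1^{\frac14(2\phi)^{2K-2}+o(1)}\qquad(K\ge2).$$

The branching has to increase along the tree, doubly exponentially in the horizon.

In one dimension, changing the quadrature does not help either, as long as all stages use the same one. Consider a time-homogeneous model with $p=d=1$ and scalar impulse responses $\psi_l$. Take any rule with arbitrary positive weights and extreme points $a<a'$. The conditional means of $\rho_K^1$ have a range of length $(a'-a)\sum_{l=1}^{K-1}|\psi_l|$. Absence of arbitrage confines them to an open interval of length $(a'-a)|\psi_0|$. Hence $\sum_{l=1}^{K-1}|\psi_l|\ge|\psi_0|$ forces an arbitrage for every such rule, including Gauss–Hermite rules and optimal quantizers. This is the kind of comparison used for binary markets in [19].

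Finally, suppose that in a time-homogeneous model with equal branching, shocks have no permanent effect on a combination $y\in\mathcal Y$ of log-prices. This is the case when the log-price ratio of two assets is stationary. Precisely, suppose that $\sum_{l\ge0}\Psi_l^Ty=0$, with absolute convergence. The triangle inequality gives $\sum_{l\ge1}|\Psi_l^Ty|\ge|\Psi_0^Ty|$. By (4), $\kappa>1$ for all large $K$, except possibly when every $\Psi_l^Ty$, $l\ge1$, is a nonpositive multiple of $\Psi_0^Ty$.

### 5.2 Unscrambled Sobol' points

Low discrepancy does not imply Assumption 3; see [9] for the behavior of Faure points near the corners. The next result shows that the assumption cannot be dropped from Theorem 2, and that the optimal values need not have a limit.

**Theorem 5** *Let $d=2$, $p=1$, $K=2$ and*

$$\rho_1^1=z_1^1,\qquad\rho_2^1=c\,(z_1^1-z_1^2)+z_2^1,\qquad\tfrac12<c<\tfrac1{\sqrt2},$$

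*so that $\kappa=\sqrt2\,c<1$. Let Assumption 1 hold with $\sup u=+\infty$. For $\nu=2^m$, use at both stages the two-dimensional Sobol' points with indices $1,\dots,2^m-1$. Then $v^\nu=+\infty$ for $m=2^n$, $n\ge1$, while $v^\nu\to v$ along $m=2^n-2$.*

*Proof* Identify the index $\sum_ja_j2^j$ with the polynomial $F=\sum_ja_jt^j\in\mathbb F_2[t]$, which is nonzero and of degree less than $m$. The binary digits of the first coordinate are the coefficients of $F$ in powers of $t$. Those of the second are its coefficients in powers of $t+1$. Together with the origin these points form a $(0,m,2)$-net, so their star-discrepancy is $O(m2^{-m})$ [11].

Let $m=2^n$. The polynomial $(t+1)^{m-1}=1+t+\dots+t^{m-1}$ gives the point $(1-2^{-m},2^{-m})$. The corresponding node is $z_1=(s,-s)$, where $s=\Phi^{-1}(1-2^{-m})>0$. All points have first Gaussian coordinate at least $-s$. Thus $\rho_2^1\ge(2c-1)s>0$ at every child of this node, which is an arbitrage.

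Let $m=2^n-2$, $n\geq2$. Suppose that coordinate $j$ begins with a run of exactly $q_j\le m$ digits equal to $\epsilon_j\in\{0,1\}$. Then

$$(t+1)F\equiv\epsilon_1\pmod{t^{q_1}},\qquad tF\equiv\epsilon_2\pmod{(t+1)^{q_2}}.$$

Since $t^{2^n}=1+(t+1)^{2^n}$ and $q_j+1\le2^n$, the polynomial

$$G=t(t+1)F+\epsilon_1t+\big(\epsilon_1t+\epsilon_2(t+1)\big)t^{2^n}$$

is divisible by $t^{q_1+1}(t+1)^{q_2+1}$.

If $\epsilon_1=\epsilon_2=0$, then $G=t(t+1)F\ne0$. Otherwise the last term is nonzero and has degree at least $2^n>m+1$, so again $G\ne0$. Since $\deg G\le m+3$, we get $q_1+q_2\le m+1$. Consequently,

$$\prod_{j=1}^2\min\{\omega^j,1-\omega^j\}\ge2^{-q_1-q_2-2}\ge2^{-m-3}.$$

Lemma 2(b) and Theorem 2(a) now apply. ∎

### 5.3 GARCH models

Outside the linear class, the failure can occur for all parameter values. Let $p=d=1$ and replace (1) by the model of Duan [5],

$$\rho_k^1=\lambda\sigma_k-\tfrac12\sigma_k^2+\sigma_kz_k,\qquad\sigma_{k+1}^2=\alpha_0+\alpha_1\sigma_k^2z_k^2+\alpha_2\sigma_k^2,$$

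with $\lambda\in\mathbb R$, $\sigma_1,\alpha_0,\alpha_1>0$ and $\alpha_2\ge0$.

**Theorem 6** *In this model, if $K\ge3$ and Assumption 2 holds, the trees contain an arbitrage for all large $\nu$.*

*Proof* By (Q2), there is a node with $|z_j|\ge r_jL/2$ for $j=1,2$. At this node, $\sigma_3\ge\alpha_1\sigma_1|z_1z_2|\ge cL^2$ for some $c>0$. By (2), $\rho_3^1=\sigma_3(\lambda-\sigma_3/2+z_3)$ is negative at all its children once $\nu$ is large. ∎

For $\lambda=0$ the price is a martingale. With logarithmic utility it is then optimal not to trade, yet $v^\nu=+\infty$ for all large $\nu$.

## 6 Proof of Theorem 1

We include the original problem as the case $\nu=\infty$, in which $\gamma_k^\infty=\gamma$ and every history is a node. The arguments for $\nu=\infty$ use nothing about the quadratures, so they prove the finiteness of $v$ under Assumption 1 alone. Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Finite $\nu$ are assumed to be large.

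Case (U2) is proved by dynamic programming with a quantitative no-arbitrage condition, in the spirit of Rásonyi and Stettner [16]. The main task is to make that condition uniform in $\nu$.

**Lemma 3** *There is a $C$ such that, for every $\nu\le\infty$, every node $z$ of stage $k-1$ and every asset $i$, some Borel set $Q_i\subset B(C\langle z\rangle)$ satisfies*

$$\gamma_k^\nu(Q_i)\ge e^{-C\langle z\rangle^2}\qquad\text{and}\qquad\ell_k^i(z,\cdot)\ge\ln(4p)\ \text{ on }Q_i .$$

*Proof* By (6), for a large enough constant $C_1$, the lead is at least $\ln(4p)$ on the cell containing $C_1\langle z\rangle\eta_{ki}$. This cell lies in a ball $B(C_2\langle z\rangle)$ and has Gaussian measure at least $e^{-C\langle z\rangle^2}$. This settles $\nu=\infty$. By (Q2), it also settles the nodes with $C_2\langle z\rangle\le r_kL/2$.

At the remaining nodes, $L\le C\langle z\rangle$. There we let $Q_i$ consist of one quadrature point with lead at least $\mu^\nu\ge\ln(4p)$. Its weight is at least $1/N_k\ge e^{-r_k^2L^2}$, and its norm is at most $CL$ by (2). ∎

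**Lemma 4** *For every $A>0$ there is a $C$ with the following property. For every $\nu\le\infty$ and every node $z$ of stage $k-1$, there is a Borel function $h$ with*

$$\int h\,d\gamma_k^\nu=1,\qquad\int h\,X_k(z,\cdot)\,d\gamma_k^\nu=0,\qquad e^{-C\langle z\rangle^2}\le h(\zeta)e^{A|\zeta|^2}\le e^{C\langle z\rangle^2}.$$

*Proof* Put $\varphi(\zeta)=e^{-A|\zeta|^2}$, $g=\int\varphi R_k\,d\gamma_k^\nu$ and $t=4\max_ig^i$. By (Q3) and Jensen's inequality, $g^0\ge1/C$. Also $\varphi R_k^i\le e^{C\langle z\rangle}$. Hence $1/C\le t\le e^{C\langle z\rangle}$.

Let $m_i=\int_{Q_i}R_k^i\,d\gamma_k^\nu$, and let $M$ be the matrix whose $i$th column is $m_i^{-1}\int_{Q_i}R_k\,d\gamma_k^\nu$. By Lemma 3, $M$ has unit diagonal and off-diagonal entries in $[0,1/(4p)]$. Thus $\|M-I\|\le1/4$ in the operator norm induced by the maximum norm.

The entries of $t\mathbf 1-g$ lie in $[3t/4,t]$. The solution of $M\lambda=t\mathbf 1-g$ therefore satisfies $|\lambda_i|\le4t/3$, and then $\lambda_i\ge3t/4-t/3>0$. Define

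$$h=\frac1t\Big(\varphi+\sum_{i=0}^p\frac{\lambda_i}{m_i}\chi_{Q_i}\Big).$$

Then $\int hR_k\,d\gamma_k^\nu=\mathbf 1$, which gives the two equations because $R_k^0=1$. The lower bound follows from $h\ge\varphi/t$. The upper bound holds because, by Lemma 3, both $m_i$ and the values of $\varphi$ on $Q_i$ are at least $e^{-C\langle z\rangle^2}$. ∎

In case (U2), define $V_K^\nu(w,z)=u(w-\Lambda(z))$ and, at the nodes of stage $k-1$,

$$J_k^\nu(x;w,z)=\int V_k^\nu\big(w+x\cdot X_k(z,\zeta),(z,\zeta)\big)\,d\gamma_k^\nu(\zeta),\qquad V_{k-1}^\nu(w,z)=\sup_xJ_k^\nu(x;w,z).$$

For finite $\nu$, $v^\nu=V_0^\nu(w_0)$.

For $\nu=\infty$, first restrict the recursion to $|x|\le m$. The resulting value functions are continuous and are bounded in absolute value by $C_m(1+|w|)^\beta e^{C_m|z|}$. They are attained by measurable maximizers, and they increase to $V_k^\infty$ by monotone convergence. Hence $V_k^\infty$ is Borel, and bounded strategies with a given $x_0$ have values approaching $J_1^\infty(x_0;w_0)$.

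Conversely, if $u(W_K-\Lambda)$ has an integrable negative part, successive conditioning shows that its expectation is at most $J_1^\infty(x_0;w_0)$. Thus $v=V_0^\infty(w_0)$, and the optimal first-stage solutions are the maximizers of $J_1^\infty(\cdot\,;w_0)$.

**Lemma 5** *In case* (U2) *there are constants $A_k>0$, and for every $a>0$ a constant $C_a$, such that*

$$V_k^\nu(w,z)\le C_aq^{-a}+qw\qquad\text{whenever }0<q\le e^{-A_k\langle z\rangle^2},\tag{8}$$

*for all $\nu\le\infty$, all nodes $z$ of stage $k$ and all $w\in\mathbb R$.*

*Proof* Let $q_0>0$ be a supergradient of $u$ at 0, and let $0<q\le\min\{q_0,1\}$. For $w\le0$ we have $u(w)\le u(0)+qw$. For $w\ge0$, the bound $u(w)\le C(1+w^{a/(1+a)})$ gives $u(w)\le C_aq^{-a}+qw$. If $A_K$ is large, then $q\le e^{-A_K\langle z\rangle^2}$ implies both $q\le q_0$ and $q|\Lambda(z)|\le1$. This proves (8) for $k=K$.

Assume (8) for $k$. Take $C$ and $h$ from Lemma 4 with $A=A_k$, and put $A_{k-1}=A_k+C$. If $z$ is a node of stage $k-1$ and $0<q\le e^{-A_{k-1}\langle z\rangle^2}$, then

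$$q^2e^{-A_k|\zeta|^2}\le qh(\zeta)\le e^{-A_k\langle(z,\zeta)\rangle^2}.$$

Apply (8) at $(z,\zeta)$ with the multiplier $qh(\zeta)$ and the exponent $a/2$, and integrate. The term containing $x$ vanishes by Lemma 4, leaving

$$J_k^\nu(x;w,z)\le C_{a/2}\,q^{-a}\int e^{aA_k|\zeta|^2/2}\,d\gamma_k^\nu+qw .$$

By (Q3), the integral is bounded when $aA_k\le2\theta$. This proves (8) for $k-1$ and small $a$. Larger $a$ follow because $q\le1$. ∎

*Proof of Theorem 1 in case* (U2). Take $q=e^{-A_k\langle z\rangle^2}$ in (8) for an upper bound, and use the strategy $x=0$ for a lower bound. For every $\varepsilon>0$, this gives

$$|V_k^\nu(w,z)|\le C_\varepsilon(1+|w|)^\beta e^{\varepsilon|z|^2}.\tag{9}$$

In particular, $v$ is finite and the functions $J_k^\nu(\cdot\,;w,z)$ are finite and concave.

These functions have bounded upper level sets. Indeed, let $x\ne0$. Then $x\cdot X_k<0$ with positive probability, by Lemma 1(a) for finite $\nu$ and by the rank condition for $\nu=\infty$. Let $q(\zeta)$ equal $e^{-A_k\langle(z,\zeta)\rangle^2}$ where $x\cdot X_k<0$, and $\delta$ times this elsewhere. For small $\delta\in(0,1]$, we have $\int q\,x\cdot X_k\,d\gamma_k^\nu<0$. Integrating (8) with a small $a$ then shows that $J_k^\nu(tx;w,z)\to-\infty$ as $t\to\infty$. All the suprema are therefore attained, and $(\mathrm{UM}^\nu)$ has optimal solutions.

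We next prove, by backward induction on $k$, that

$$V_k^\nu(w^\nu,z^\nu)\to V_k^\infty(w,z)\quad\text{whenever the }z^\nu\text{ are nodes and }(w^\nu,z^\nu)\to(w,z).\tag{10}$$

For $k=K$ this is the continuity of $u$ and $\Lambda$. Assume (10) for $k$, and let $(w^\nu,z^\nu)\to(w,z)$ with nodes $z^\nu$ of stage $k-1$.

By (Q1) and Skorokhod's theorem, there are random vectors $\zeta^\nu$ with laws $\gamma_k^\nu$ that converge almost surely to a vector with law $\gamma$. Almost surely, the $(z^\nu,\zeta^\nu)$ are nodes. For fixed $x$, the integrands of $J_k^\nu(x;w^\nu,z^\nu)$ evaluated at $\zeta^\nu$ therefore converge almost surely. By (9) they are bounded by $Ce^{\theta|\zeta^\nu|^2/2}$, so they are uniformly integrable by (Q3). Hence

$$J_k^\nu(\cdot\,;w^\nu,z^\nu)\to J_k^\infty(\cdot\,;w,z)\quad\text{pointwise}.$$

Pointwise convergence of finite concave functions is uniform on compact sets [17, Theorem 10.8]. Choose a ball on whose boundary the limit function is strictly below its value at the origin. The same then holds for large $\nu$, so by concavity all maximizers lie in this ball. The maxima therefore converge, and cluster points of maximizers maximize the limit. This proves (10) for $k-1$. The step $k=1$ gives the remaining assertions. ∎

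*Proof of Theorem 1 in case* (U1). Write $W_k=H\cdot R_k$, where

$$H=\Big(W_{k-1}-\sum_ix^i_{k-1},\ x_{k-1}\Big)$$

is the vector of holdings. Call a strategy *long-only* if $H\ge0$ at all times. Let $\Sigma$ be the unit simplex of $\mathbb R^{p+1}$. For $w>0$, the value functions over long-only strategies are given by $\bar V_K^\nu(w,z)=u(w)$ and

$$\bar V_{k-1}^\nu(w,z)=\sup_{\pi\in\Sigma}\int\bar V_k^\nu\big(w\,\pi\cdot R_k(z,\zeta),(z,\zeta)\big)\,d\gamma_k^\nu(\zeta).\tag{11}$$

We have $|u(w)|\le C(w^\beta+w^{-\beta})$ and $|\ln(\pi\cdot R_k)|\le C\langle(z,\zeta)\rangle$. By (Q3),

$$|\bar V_k^\nu(w,z)|\le C(w^\beta+w^{-\beta})e^{C|z|}.$$

By dominated convergence and compactness of $\Sigma$, the functions $\bar V_k^\infty$ are continuous. The Skorokhod argument above, now also along sequences $\pi^\nu\to\pi$, shows that the integrals in (11) converge uniformly on $\Sigma$. Thus (10) holds for $\bar V_k^\nu$ when $w>0$.

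In (UM), a strategy with value greater than $-\infty$ has $W_K\ge0$ almost surely. Given the past, $(R_k^1,\dots,R_k^p)$ has full support in $(0,\infty)^p$. Hence $W_k\ge0$ forces $H\ge0$ and $W_{k-1}\ge0$, and such a strategy is long-only. It follows that $v=\bar V_0^\infty(w_0)$ is finite. The optimal first-stage holdings are the vectors $w_0\pi$ with $\pi$ a maximizer in (11) for $k=1$ and $\nu=\infty$.

In the tree, put $\varepsilon_\nu=(p+1)e^{-\mu^\nu}$, which tends to zero. Suppose that $H\cdot R_k\ge0$ at all children of a node, and let $S=\sum_iH^i_+$. A child where asset $i$ has lead at least $\mu^\nu$ gives $0\le H^i+e^{-\mu^\nu}S$. Therefore

$$\sum_iH^i_-\le\varepsilon_\nu S,\qquad W_{k-1}\ge(1-\varepsilon_\nu)S\ge0.\tag{12}$$

By backward induction, (12) holds at every node for every strategy with $W_K\ge0$. By forward induction, these strategies form a compact set. The objective is upper semicontinuous, so $(\mathrm{UM}^\nu)$ has optimal solutions.

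At each node put $\pi=H_+/S$, choosing $\pi\in\Sigma$ arbitrarily if $S=0$. By (12),

$$W_k\le(1-\varepsilon_\nu)^{-1}W_{k-1}\,\pi\cdot R_k.$$

So $W_K$ is at most the terminal wealth of the long-only strategy $\pi$ started from $w^\nu=(1-\varepsilon_\nu)^{-K}w_0$. Consequently,

$$\bar V_0^\nu(w_0)\le v^\nu\le\bar V_0^\nu(w^\nu),$$

and both bounds converge to $v$.

Finally, take an optimal strategy of $(\mathrm{UM}^\nu)$, with first-stage holdings $H^\nu$ and corresponding weights $\pi^\nu$. By (12), $H^\nu-w_0\pi^\nu\to0$. The integral in (11) for $k=1$, evaluated at $(w^\nu,\pi^\nu)$, is at least $v^\nu$. By uniform convergence on $\Sigma$, every cluster point of $\pi^\nu$ maximizes the limiting integral. ∎
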